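\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\vars}{\operatorname{vars}}
\newcommand{\rad}{\operatorname{rad}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\bu}{\mathbf{u}}
\renewcommand{\P}{\mathbb{P}}

\title{Tight Round--Load Tradeoffs for Tuple-Based\\ Parallel Query Processing on Matching Databases}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine, up to a constant factor, the load needed to compute a full conjunctive query on $p$ servers in $r$ rounds, when the input is a matching database and the algorithm is tuple-based. Such an algorithm may send arbitrary bits in the first round. Afterwards it assembles join tuples from the tuples it has received, and routes each one using only information about the relations it comes from. The result holds for every fixed query, every fixed $r$, and unequal relation sizes, under mild size assumptions. It extends the tight one-round bound of Beame, Koutris and Suciu to any number of rounds, and answers their question about multi-round lower bounds for arbitrary queries and sizes.

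If the smallest relation has $\mu$ tuples, then a sufficiently small constant fraction of the optimal load gives success probability at most $4^{-\mu}$, even with $\mu$ bits of advice about the whole database. For relations of equal size we derive the exact number of rounds for tree-like queries and cycles. In particular, the $5$-cycle needs three rounds at linear load. Finally, we show that the restriction on later rounds cannot simply be dropped: when $p$ is very small compared with the data, unrestricted algorithms do better on path queries.
\end{abstract}

\section{Introduction}

A join over a large database is usually evaluated on a cluster, as a sequence of data shuffles separated by local computation. Its cost is governed by the number of shuffles, or \emph{rounds}, and by the \emph{load}, the largest number of bits that a server receives in a round. An additional round can reduce the load substantially. We ask by exactly how much.

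Beame, Koutris and Suciu~\cite{BKS16} studied this question in their Massively Parallel Communication (MPC) model. Their basic inputs are \emph{matching databases}, in which no value is repeated within a column. For relations with $m_1,\dots,m_\ell$ tuples over a domain of size $n$, they showed that the optimal one-round load on $p$ servers is $\Theta(\log n)$ times
\begin{equation}\label{eq:one}
\max_{\bu}\Big(\frac{\prod_j m_j^{u_j}}{p}\Big)^{1/\sum_j u_j},
\end{equation}
where $\bu$ ranges over the fractional edge packings of the query.

Their multi-round results concern \emph{tuple-based} algorithms and relations that all have the same size of $M$ bits. For load $O(M/p^{1-\varepsilon})$, they found the number of rounds exactly for paths, and to within one for tree-like queries and cycles. They asked for lower bounds for arbitrary queries with unequal sizes~\cite[Section~7]{BKS16}. They also left open whether the $5$-cycle needs two rounds or three at load $O(M/p)$~\cite[Section~5.3]{BKS16}. To our knowledge both questions have remained open.

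\paragraph{Contributions}
We work with matching databases, under the size assumptions~\eqref{eq:assume}. The main one is that some relation has at least $p\log p$ tuples. Our lower bounds hold for \emph{view-local} algorithms, in which the route of a tuple may depend on the entire contents of the relations it comes from, but on no other relation. This class includes the tuple-based algorithms, with the convention that after the first round new tuples arise only by joins and projections. Our matching upper bound is tuple-based.

First, we find the optimal load for every query and every number of rounds. Consider a query plan of depth $r$ whose intermediate results are connected, possibly overlapping, subqueries. Charge each operator the amount~\eqref{eq:one}, taking the size of a subquery to be that of its smallest relation. Let $\Lambda_r(q)$ be the minimum, over all plans, of the largest charge. We prove that the optimal $r$-round load is
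\[
\Theta\big(\Lambda_r(q)\log n\big).
\]
For $r=1$ this is the bound~\eqref{eq:one}.

Second, we show that the lower bound is robust. Let $\mu=\min_j m_j$. An algorithm with a small enough constant fraction of the optimal load succeeds with probability at most $4^{-\mu}$. This remains true if an adviser who sees the whole database announces $\mu$ bits for free. Even for one round, the corresponding bound in~\cite{BKS16} is a constant, and it allows no advice.

Third, for equal sizes we give closed formulas for the number of rounds. They are exact for tree-like queries and cycles at every $\varepsilon$, and for all connected queries at $\varepsilon=0$. The optimal loads of the $5$-cycle in one, two and three rounds are of order $M/p^{2/5}$, $M/p^{2/3}$ and $M/p$.

Last, we show that some restriction on the algorithm is necessary. If the relations are permutations of $[n]$ and $p\log p\le\log n$, an unrestricted algorithm computes a path of length $2\cdot3^{r-1}$ in $r$ rounds with load $O(M/p)$. View-local algorithms reach only length $2^r$.

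\begin{table}[h]
\centering
\begin{tabular}{|l|l|l|}\hline
Question & Known from~\cite{BKS16} & This paper\\\hline
Load, any query and sizes & tight for $r=1$ & tight for every $r$ (Theorem~\ref{th:main})\\
Success below the optimal load & at most a constant & at most $4^{-\mu}$ (Theorem~\ref{th:main})\\
Rounds, tree-like, equal sizes & within one & exact (Theorem~\ref{th:radius})\\
Rounds, cycles, equal sizes & within one & exact (Theorem~\ref{th:cycle})\\\hline
\end{tabular}
\caption{Results for tuple-based algorithms on matching databases.}
\end{table}

The one-round proof in~\cite{BKS16} relies on the input relations being independent. Overlapping intermediate results are not independent, and the multi-round proof there eliminates rounds one at a time instead. We place the independence in the \emph{variables}: we start from a database with many answers and apply an independent random permutation to the values of each variable. The route of a tuple, in any round, then depends only on the permutations of its own variables. One product inequality therefore controls every join that any server performs.

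\paragraph{Organization}
Section~\ref{sec:model} defines the models. Section~\ref{sec:main} proves the main theorem, and Section~\ref{sec:apps} evaluates it on classes of queries. Section~\ref{sec:limits} treats long advice and unrestricted routing. Section~\ref{sec:related} discusses earlier work.

\section{Model}\label{sec:model}

\subsection{Queries and Matching Databases}

We fix a full conjunctive query without self-joins,
\[
q(x_1,\dots,x_k)=S_1(\bar x_1),\dots,S_\ell(\bar x_\ell),\qquad \ell\ge2,
\]
in which $\bar x_j$ consists of $a_j\ge1$ distinct variables. We also fix a number of rounds $r\ge1$. Constants in asymptotic notation depend only on $q$ and $r$. Logarithms are binary unless a base is shown.

We identify $q$ with its set of atoms $[\ell]$. A \emph{subquery} is a nonempty set $Q\subseteq[\ell]$. We write $\vars(Q)$ for its variables, $Q(I)$ for its result on a database $I$, and $I|_Q$ for the list of relations $(S_j)_{j\in Q}$. The projection of a tuple $t$ onto $\vars(Q)$ is $t_Q$, and $t_j$ abbreviates $t_{\{j\}}$. A \emph{view} is a subquery whose hypergraph is connected. A \emph{cover} of $Q$ is a set of views whose union is $Q$; the views may overlap.

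In a \emph{matching database}, $S_j$ has $m_j$ tuples over $[n]$, and any two of them differ in every column. For a view $V$, the relation $V(I)$ is then also a matching, since the value of one variable determines all the others. It has at most
\[
m_V=\min_{j\in V}m_j
\]
tuples. We put $\mu=\min_j m_j$. Writing $L$ for the load, we assume throughout that
\begin{equation}\label{eq:assume}
\begin{gathered}
p\ge2,\qquad \max_j m_j\ge p\log p,\qquad L\ge\log n,\\
n\ge\max(8,r),\qquad 1\le m_j\le n,\qquad m_j^2\le n\ \text{ if } a_j=1.
\end{gathered}
\end{equation}
The last condition prevents a unary relation from being known in advance. Note that $p\le n$.

\subsection{Tuple-Based Algorithms}

In the MPC model, $p$ servers with unlimited computing power and shared random bits exchange messages in $r$ rounds. Every answer must be output by some server. The cardinalities are public. Each relation starts on a separate input server, which speaks only in round~1.

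We call an algorithm \emph{tuple-based} if, for each choice of its random bits, it obeys the following rules.
\begin{enumerate}
\item In round~1, the input server of $S_j$ sends each server an arbitrary function of $S_j$. The server obtains the tuples that belong to every matching of size $m_j$ consistent with this message.
\item In a round $i\ge2$, servers send tuples of views, written out in full. Suppose $s$ has a tuple $t$ of $V$. Whether it sends $t$ to $s'$ depends only on $t,V,s,s',i$ and the round-1 messages that $s$ received about the relations of $V$.
\item A server obtains further tuples by joining tuples it has into a tuple of a view, or by projecting a tuple onto a smaller view. It forms its outputs by joining tuples it has.
\end{enumerate}
Rules 1 and 2 are those of~\cite[Section~5.2.1]{BKS16}. That paper defines the knowledge of a server by logical implication, but its round-elimination step treats each known join tuple as assembled from received subtuples. Rule~3 makes this convention explicit. We make no claim about servers that deduce tuples from the pattern of later messages. For $r=1$ the rules admit every MPC algorithm that outputs only answers implied by its messages, which is the class analyzed in~\cite[Section~3.2]{BKS16}.

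\subsection{View-Local Algorithms}

We prove the lower bound in a more permissive model.

\begin{definition}
A deterministic \emph{view-local} algorithm has an encoder and a decoder for each round $i\in[r]$, server $s\in[p]$ and view $V$. The encoder maps $I|_V$ to a bit string. The decoder maps that string to a set $D_{i,s,V}$ of tuples over $\vars(V)$, which are \emph{delivered} to $s$.

Server $s$ \emph{holds} $t$ as a tuple of a subquery $Q$ after round $i$ if some cover $\cV$ of $Q$ satisfies
\[
t_V\in D_{1,s,V}\cup\dots\cup D_{i,s,V}\qquad\text{for all }V\in\cV.
\]
In particular, nothing is held after round~$0$. A run is \emph{legal with load $L$} if:
\begin{enumerate}
\item[(a)] every encoded string has at most $L$ bits;
\item[(b)] $D_{i,s,\{j\}}\subseteq S_j$ for all $i,s,j$;
\item[(c)] for $|V|\ge2$, every member of $D_{i,s,V}$ is held as a tuple of $V$ by some server after round $i-1$.
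\end{enumerate}
The output consists of the tuples of $q$ held after round $r$. The algorithm \emph{succeeds with load $L$} if the run is legal with load $L$ and outputs all of $q(I)$.
\end{definition}

By induction on $i$, a legal run satisfies $D_{i,s,V}\subseteq V(I)$. The model charges nothing for deciding where a tuple should go, and it allows any compression of a view's tuples.

An algorithm with \emph{$b$ bits of advice} is a family of $2^b$ deterministic algorithms. It succeeds on $I$ if at least one member does. The advice can therefore be any $b$ bits of statistics about the database, or the transcript of any auxiliary protocol of total length $b$. A randomized algorithm is a distribution over such families.

\begin{proposition}\label{prop:simulate}
For every deterministic tuple-based algorithm there is a view-local algorithm with the same number of rounds and the following property. Whenever the former has load at most $L$ on a matching database, the latter is legal with load $O(L)$ and outputs every answer that the former outputs.
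\end{proposition}

\begin{proof}
Each tuple that a server obtains has a \emph{derivation}. This is a tree whose leaves are base tuples obtained in round~1, and whose other nodes are joins, projections and transmissions. Say that $t\in Q(I)$ \emph{supports} a derivation if the base tuples at its leaves are exactly the tuples $t_j\in S_j$ for $j\in Q$. Every tuple in the derivation is then a projection of $t$. In a derivation of a tuple of a view $W$, the atoms at the leaves form a view containing $W$, by induction on the tree.

In round~1, use the original messages, decoded by Rule~1, and deliver nothing for views with several atoms. For $i\ge2$, let $D_{i,s,V}$ consist of those $t\in V(I)$ that support a derivation ending with a transmission to $s$ in round $i$. By Rules 1--3, the validity of such a derivation depends only on round-1 messages about the relations of $V$. Thus $D_{i,s,V}$ is a function of $I|_V$. The transmitted tuple determines $t$, because $V(I)$ is a matching. Hence $|D_{i,s,V}|\le L/\log n$, and the encoder can list this set in $O(L)$ bits. This gives (a) and (b).

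Suppose that after round $i$ server $s$ has a tuple with a derivation supported by $t\in Q(I)$. Cut the tree at the topmost nodes that are transmissions or leaves. Each resulting subtree ends with an arrival at $s$ by round $i$, and is supported by $t_V$ for some view $V$. These views cover $Q$, so $s$ holds $t$ in the view-local algorithm. Applying this to the sender of a transmission gives (c).

It remains to check that an answer $t$ supports each of its own derivations. Going down from the root, every node carries a projection of $t$. This is clear below a join or a transmission. Below a projection, the child is a tuple of some $V(I)$ that agrees with $t_V$ in a column, so it equals $t_V$. Every atom occurs at some leaf. The previous paragraph now shows that $t$ is output.
\end{proof}

\subsection{Finner's Inequality}

Let $\cV$ be a set of views. A \emph{packing} of $\cV$ is a vector $\bu=(u_V)_{V\in\cV}\ge0$ such that $\sum_{V:\,x\in\vars(V)}u_V\le1$ for every variable $x$. We write $|\bu|=\sum_Vu_V$, and $\tau^*(\cV)$ for the maximum of $|\bu|$. By duality, $\tau^*(\cV)$ is also the least total weight of a \emph{fractional vertex cover}, a nonnegative weighting of the variables that gives each view weight at least~$1$.

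\begin{lemma}[Finner~\cite{Finner}]\label{lem:finner}
Let $(\sigma_x)_x$ be independent random variables. For each $V\in\cV$, let $E_V$ be an event determined by $(\sigma_x)_{x\in\vars(V)}$. Then every packing $\bu$ satisfies
\[
\P\Big(\bigcap_{V\in\cV}E_V\Big)\le\prod_{V:\,u_V>0}\P(E_V)^{u_V}.
\]
\end{lemma}

This is Finner's generalized H\"older inequality applied to indicator functions, with constant functions absorbing any slack in the packing.

We also use the falling factorial $(m)_d=m(m-1)\cdots(m-d+1)$. For $1\le d\le m$ it consists of the $d$ largest factors of $m!$, so
\begin{equation}\label{eq:falling}
(m)_d\ge(m!)^{d/m}\ge(m/e)^d.
\end{equation}

\section{Any Number of Communication Steps}\label{sec:main}

For a nonempty set of views $\cV$, the cost of joining them in one round is
\[
\Lambda(\cV)=\max_{\bu}\Big(\frac{\prod_{V\in\cV}m_V^{u_V}}{p}\Big)^{1/|\bu|},
\]
where $\bu$ ranges over the packings with $|\bu|\ge1$. Smaller nonzero packings would not change the maximum, since scaling one up to total weight~$1$ increases its value.

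\begin{definition}
For a subquery $Q$ with one atom, let $\Lambda_i(Q)=0$ for all $i\ge0$. For $|Q|\ge2$, let $\Lambda_0(Q)=\infty$ and
\begin{equation}\label{eq:rec}
\Lambda_i(Q)=\min_{\cV\text{ a cover of }Q}\ \max\Big\{\Lambda(\cV),\ \max_{V\in\cV}\Lambda_{i-1}(V)\Big\}\qquad(i\ge1).
\end{equation}
\end{definition}

In this section we abbreviate $\Lambda^*=\Lambda_r(q)$. We have $\max_{V\in\cV}m_V/p\le\Lambda(\cV)\le n$. By induction on $i$, it follows that $\Lambda_i(Q)\ge m_j/p$ whenever $j\in Q$ and $|Q|\ge2$. Together with the cover by single atoms, this gives
\begin{equation}\label{eq:range}
\log p\le\max_jm_j/p\le\Lambda^*\le n.
\end{equation}

\begin{theorem}[Main Theorem]\label{th:main}
For every $q$ and $r$ there is a constant $\delta>0$ such that the following hold under the assumptions~\eqref{eq:assume}.
\begin{enumerate}
\item A randomized tuple-based algorithm computes $q$ in $r$ rounds with load $O(\Lambda_r(q)\log n)$. On every matching database it succeeds with probability at least $1-p^{-6}$.
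\item Let $L\le\delta\Lambda_r(q)\log n$. For every randomized $r$-round view-local or tuple-based algorithm with at most $\mu$ bits of advice, there is a matching database on which it succeeds with load $L$ with probability at most $4^{-\mu}$.
\end{enumerate}
\end{theorem}

\subsection{The Algorithm}

The algorithm composes HyperCube joins~\cite{AU10,BKS16}, as the multi-round algorithm of~\cite{BKS16} does for equal sizes. We include the analysis for unequal sizes.

\begin{proof}[Proof of Theorem~\ref{th:main}, part 1]
Let $\cV$ be a cover of a subquery $Q$ with $\Lambda(\cV)\le\Lambda^*$. Consider the linear program
\[
\text{minimize }\sum_{x\in\vars(Q)}y_x\quad\text{subject to}\quad y\ge0,\qquad\sum_{x\in\vars(V)}y_x\ge\log\frac{m_V}{\Lambda^*}\quad(V\in\cV).
\]
Its dual maximizes $\sum_Vu_V\log(m_V/\Lambda^*)$ over packings. At a nonzero vertex of the packing polytope the constraint of some variable is tight, so $|\bu|\ge1$. By the definition of $\Lambda(\cV)$, the objective there is at most $\log p$. Hence the optimum is at most $\log p$. For an optimal $y$, the shares $p_x=\lfloor2^{y_x}\rfloor$ satisfy
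\[
\prod_xp_x\le p,\qquad \frac{m_V}{\prod_{x\in\vars(V)}p_x}\le2^k\Lambda^*\quad(V\in\cV).
\]

Identify $\prod_x[p_x]$ with a set of servers, and choose independent uniformly random functions $h_x:[n]\to[p_x]$. Send each $t\in V(I)$ to all servers whose coordinate $x$ equals $h_x(t_x)$ for every $x\in\vars(V)$. Each $t\in Q(I)$ is then formed by this join at exactly one server, $(h_x(t_x))_x$, which we call its owner.

Since $V(I)$ is a matching, its tuples are hashed independently. The number $X$ of them that reach a given server is a sum of independent indicators with mean at most $2^k\Lambda^*$. The Chernoff bound gives $\P(X\ge B)\le2^{-B}$ for all $B\ge6\cdot2^k\Lambda^*$.

In round $i$, run this join for every $Q$ that is a view or $q$ itself and satisfies $|Q|\ge2$ and $\Lambda_i(Q)\le\Lambda^*$. Use a cover attaining~\eqref{eq:rec}. Each input view with several atoms was computed in round $i-1$, and its tuples are sent by their owners. Base tuples are sent to all their eventual destinations in round~1. Owners and destinations depend only on the tuple and the shared random bits, so the algorithm is tuple-based. It computes $q$ in round $r$.

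There are at most $r4^\ell$ triples $(i,Q,V)$. Take $B=6\cdot2^k\Lambda^*+\log(r4^\ell p)$, which is $O(\Lambda^*)$ by~\eqref{eq:range}. Except with probability $2^{-6\Lambda^*}\le p^{-6}$, no server receives $B$ or more tuples for any triple.
\end{proof}

\subsection{The Lower Bound}

For each variable $x$, choose an independent uniformly random permutation $\sigma_x$ of $[n]$. Each \emph{label} $z\in[n]$ defines a tuple $t(z)=(\sigma_x(z))_x$. The \emph{planted database} $I$ is
\[
S_j=\{t_j(z):z\le m_j\}\qquad(j\in[\ell]).
\]
It is a matching database, and $t(1),\dots,t(\mu)$ are answers, which we call \emph{planted}. Base tuples that agree on a variable have the same label. Therefore every view satisfies
\begin{equation}\label{eq:view}
V(I)=\{t_V(z):z\le m_V\}.
\end{equation}
The relations are sets, so an algorithm does not see the labels.

\begin{theorem}[Lower Bound]\label{th:lower}
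Assume~\eqref{eq:assume}. There are constants $C,c>0$, depending only on $q$, with the following property. Run any deterministic $r$-round view-local algorithm on the planted database, and let $0<\beta\le1$. The probability that the run is legal with load $L$ and outputs at least $\beta\mu$ planted answers is at most
\[
\Big(\frac{CrL}{\beta\,\Lambda_r(q)\log n}\Big)^{c\beta\mu}.
\]
\end{theorem}

We first deduce the main theorem.

\begin{proof}[Proof of Theorem~\ref{th:main}, part 2]
Take $\beta=1$, and choose $\delta$ with $(Cr\delta)^c\le1/8$. For fixed random bits, a union bound over the advice strings bounds the success probability on the planted database by $2^\mu8^{-\mu}$. By averaging, some database has success probability at most $4^{-\mu}$ over the random bits. Proposition~\ref{prop:simulate} extends this to tuple-based algorithms, after decreasing $\delta$.
\end{proof}

The proof of Theorem~\ref{th:lower} has three steps. We show that every answer passes through an expensive join, that each server receives few tuples of each view, and that an expensive join of such small sets contains few planted answers. Fix the algorithm, and put $\lambda=L/\log n\ge1$.

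\subsubsection{Locating an Expensive Join}

Call a nonempty set of views $\cV$ \emph{expensive} if $\Lambda(\cV)\ge\Lambda^*$.

\begin{lemma}\label{lem:expensive}
If a legal run outputs $t$, then there are a server $s$ and an expensive set $\cV$ such that $t_V\in\bigcup_iD_{i,s,V}$ for all $V\in\cV$.
\end{lemma}

\begin{proof}
Choose a pair $(i,Q)$, with $i$ as small as possible, such that $\Lambda_i(Q)\ge\Lambda^*$ and some server $s$ holds $t_Q$ as a tuple of $Q$ after round $i$. The pair $(r,q)$ qualifies. We have $i\ge1$, and $|Q|\ge2$ because $\Lambda^*>0$. Let $\cV$ be a cover through which $s$ holds $t_Q$.

Suppose $\cV$ is not expensive. By~\eqref{eq:rec}, some $V\in\cV$ has $\Lambda_{i-1}(V)\ge\Lambda^*$, and in particular $|V|\ge2$. The tuple $t_V$ was delivered by round $i$. Held tuples remain held, so by condition (c) some server holds $t_V$ after round $i-1$. This contradicts the choice of $i$.
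\end{proof}

\subsubsection{Bounding the Deliveries of Each View}

A short string may decode to many correct tuples if the decoder is lucky. The next lemma collects all such luck in one small set.

\begin{lemma}\label{lem:trim}
For every view $V$ there are subsets $U_V$ and $F_{1,V},\dots,F_{p,V}$ of $V(I)$, all determined by $I|_V$, such that:
\begin{enumerate}
\item $|F_{s,V}|\le16r\lambda$ always;
\item if the run is legal with load $L$, then $\bigcup_iD_{i,s,V}\subseteq F_{s,V}\cup U_V$;
\item $\P(|U_V|\ge d)\le n^{-d/4}$ for every integer $d\ge1$.
\end{enumerate}
\end{lemma}

\begin{proof}
We first show that every fixed set $U$ of $w\ge1$ tuples satisfies
\begin{equation}\label{eq:contain}
\P(U\subseteq V(I))\le n^{-w/2}.
\end{equation}
We may assume that $U$ is a matching and $w\le m_V$. Choose $j\in V$. The $w$ projections of $U$ onto atom $j$ must lie in $S_j$. Summing over their possible labels bounds the probability by $(m_j)_w/((n)_w)^{a_j}$. If $a_j\ge2$, this is at most $1/(n)_w\le(e/n)^w\le n^{-w/2}$, by~\eqref{eq:falling} and $n\ge8$. If $a_j=1$, it is at most $(m_j/n)^w\le n^{-w/2}$.

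Let $D'_{i,s}=D_{i,s,V}$ if its encoded string has at most $L$ bits and $D_{i,s,V}\subseteq V(I)$. Otherwise let $D'_{i,s}=\emptyset$. These sets are determined by $I|_V$. Start with $U=\emptyset$. While some pair $(i,s)$ has $|D'_{i,s}\setminus U|\ge16\lambda$, take the first such pair and add $D'_{i,s}$ to $U$. Let $U_V$ be the final set, and put
\[
F_{s,V}=\bigcup_iD'_{i,s}\setminus U_V.
\]
Properties 1 and 2 follow directly.

Consider all the sets that decoders for $V$ can return on strings of at most $L$ bits. They form a fixed family of at most $rp\,2^{L+1}\le2^{3L+1}$ sets, since $r,p\le n\le2^L$. Suppose that $|U_V|\ge d$ and that the procedure took $g\ge1$ steps. Then $U_V$ is a union of $g$ members of this family, and it has at least $\max(d,16\lambda g)$ tuples. By~\eqref{eq:contain}, any fixed union of that size lies in $V(I)$ with probability at most
\[
n^{-d/4}\,n^{-4\lambda g}=n^{-d/4}\,2^{-4Lg}.
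\]
Since $L\ge3$, a union bound gives
\[
\P(|U_V|\ge d)\le n^{-d/4}\sum_{g\ge1}2^{(1-L)g}\le n^{-d/4}.\qedhere
\]
\end{proof}

\subsubsection{Bounding the Output of an Expensive Join}

Say that $\cV$ \emph{captures} a label $z\in[\mu]$ if some server $s$ has $t_V(z)\in F_{s,V}$ for all $V\in\cV$.

\begin{lemma}\label{lem:capture}
Suppose $16er\lambda\le\Lambda^*$. For every expensive $\cV$ and every integer $1\le d\le\mu$,
\[
\P(\cV\text{ captures at least $d$ labels})\le\binom{\mu}{d}\Big(\frac{16er\lambda}{\Lambda^*}\Big)^d.
\]
\end{lemma}

\begin{proof}
Fix a set $J\subseteq[\mu]$ of size $d$ and an assignment of servers $s:J\to[p]$. For $V\in\cV$, define the event
\[
E_V=\{\,t_V(z)\in F_{s(z),V}\text{ for all }z\in J\,\}.
\]
Both $I|_V$ and the tuples $t_V(z)$ are functions of $(\sigma_x)_{x\in\vars(V)}$. Hence these permutations determine $E_V$.

We bound $\P(E_V)$ by symmetry. Let $\pi$ permute $[m_V]$ and fix all other labels. Replacing every $\sigma_x$ by $\sigma_x\circ\pi$ preserves the distribution. It also leaves $I|_V$ unchanged, because $m_j\ge m_V$ for all $j\in V$. Now $J\subseteq[m_V]$. So by~\eqref{eq:view}, conditioned on $I|_V$, the sequence $(t_V(z))_{z\in J}$ is uniform over the $(m_V)_d$ sequences of $d$ distinct tuples of $V(I)$. The conditioning fixes the sets $F_{s,V}$, and at most $(16r\lambda)^d$ sequences satisfy $E_V$. By~\eqref{eq:falling},
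\[
\P(E_V)\le\Big(\frac{16er\lambda}{m_V}\Big)^d.
\]

Since $\cV$ is expensive, it has a packing $\bu$ with $|\bu|\ge1$ and $\prod_Vm_V^{u_V}\ge p\,(\Lambda^*)^{|\bu|}$. Lemma~\ref{lem:finner} gives
\[
\P\Big(\bigcap_VE_V\Big)\le\Big(\frac{(16er\lambda)^{|\bu|}}{\prod_Vm_V^{u_V}}\Big)^d
\le p^{-d}\Big(\frac{16er\lambda}{\Lambda^*}\Big)^{|\bu|d}
\le p^{-d}\Big(\frac{16er\lambda}{\Lambda^*}\Big)^d.
\]
Summing over the $p^d$ assignments and the $\binom\mu d$ sets $J$ proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:lower}]
Put
\[
T=2^\ell+2^{2^\ell},\qquad d=\lceil\beta\mu/T\rceil,\qquad\gamma=\frac{16e^2T^4r\lambda}{\beta\Lambda^*}.
\]
We prove the bound $\gamma^{\beta\mu/(4T)}$, so that $C=16e^2T^4$ and $c=1/(4T)$. We may assume $\gamma<1$, and then Lemma~\ref{lem:capture} applies.

Suppose a legal run outputs $t(z)$, where $z\in[\mu]$. By Lemmas~\ref{lem:expensive} and~\ref{lem:trim}, either $t_V(z)\in U_V$ for some view $V$, or some expensive $\cV$ captures $z$. There are at most $T$ choices of $V$ or $\cV$ altogether. If at least $\beta\mu$ planted answers are output, one choice accounts for at least $d$ labels.

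For a view $V$, this implies $|U_V|\ge d$. Since $\lambda\ge1$ and $\Lambda^*\le n$, that event has probability at most
\[
n^{-d/4}\le(\lambda/\Lambda^*)^{d/4}\le(\gamma/T^4)^{d/4}\le\gamma^{d/4}/T.
\]
For an expensive $\cV$, use $\binom\mu d\le(e\mu/d)^d\le(eT/\beta)^d$. Lemma~\ref{lem:capture} then bounds the probability by
\[
\Big(\frac{16e^2Tr\lambda}{\beta\Lambda^*}\Big)^d=(\gamma/T^3)^d\le\gamma^{d/4}/T.
\]
The sum over all choices is at most $\gamma^{d/4}\le\gamma^{\beta\mu/(4T)}$.
\end{proof}

\section{Applications of the Main Theorem}\label{sec:apps}

All statements in this section concern matching databases, and they hold both for tuple-based and for view-local algorithms. Let $P_\ell=S_1(x_0,x_1),\dots,S_\ell(x_{\ell-1},x_\ell)$ be the path query. For $\ell\ge3$, the cycle query $C_\ell$ is obtained from it by identifying $x_\ell$ with $x_0$.

\begin{example}[Unequal sizes]
Consider $P_5$ with $m_3=m'\le m$ and all other cardinalities equal to $m$. We claim that
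\[
\Lambda_2(P_5)=\max\big\{m/p,\ \sqrt{mm'/p}\big\}.
\]
The cover $\{1,2,3\},\{4,5\}$ attains this value. The lower bound $m/p$ is in~\eqref{eq:range}. For the other term, consider any cover. A view with at least three atoms contains two variable-disjoint atoms, so its $\Lambda_1$ is at least $\sqrt{mm'/p}$. If there is no such view, take views containing $S_1$ and $S_5$. They are variable-disjoint and have $m_V=m$, so the final join costs at least $m/\sqrt p$. Thus a small middle relation can lower the two-round load by a factor of $\sqrt p$.
\end{example}

From now on all cardinalities equal $m$, and $M=m\log n$. Then $\Lambda(\cV)=m/p^{1/\tau^*(\cV)}$, which increases with $\tau^*(\cV)$. Define $\tau_i(Q)$ in the same way as $\Lambda_i(Q)$, with $\tau^*(\cV)$ in place of $\Lambda(\cV)$. This number depends only on $i$ and $Q$, and Theorem~\ref{th:main} takes the following form.

\begin{corollary}\label{cor:equal}
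For equal sizes, the optimal $r$-round load is $\Theta(M/p^{1/\tau_r(q)})$. In particular, load $O(M/p^{1-\varepsilon})$ is achievable as $p\to\infty$ if and only if $\tau_r(q)\le1/(1-\varepsilon)$.
\end{corollary}

Fix $0\le\varepsilon<1$, and put
\[
\tau=1/(1-\varepsilon),\qquad\nu=\lfloor\tau\rfloor,\qquad K=2\nu.
\]
Call $Q$ \emph{$i$-feasible} if $\tau_i(Q)\le\tau$. A single atom is always feasible. Any other subquery is $i$-feasible exactly when $i\ge1$ and it has a cover $\cV$ by $(i-1)$-feasible views with $\tau^*(\cV)\le\tau$.

A \emph{chain} is a sequence of atoms in which consecutive atoms share a variable. Its length is the number of atoms in the sequence. It leads from a variable $x$ to an atom $j$ if its first atom contains $x$ and its last atom is $j$.

\begin{lemma}\label{lem:chain}
\begin{enumerate}
\item[(a)] The atoms of a chain of length at most $K^i$ form an $i$-feasible view.
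\item[(b)] In an $i$-feasible view $V$, every variable is linked to every atom by a chain in $V$ of length at most $K^i$.
\end{enumerate}
\end{lemma}

\begin{proof}
Both claims are clear for $i=0$ and for single atoms. We use induction on $i$.

For (a), cut the chain into at most $2\nu$ consecutive pieces of length at most $K^{i-1}$. Group consecutive pieces in pairs, possibly leaving one alone. One variable meets all pieces of a group, so this cover has $\tau^*\le\nu$.

For (b), let $\cV$ be a cover witnessing feasibility, and fix $x$ and $j$. Take a shortest sequence $V_1,\dots,V_g$ in $\cV$ such that $x\in\vars(V_1)$, $j\in V_g$, and consecutive views share a variable. One exists because $V$ is connected. By minimality, $V_1,V_3,V_5,\dots$ are pairwise variable-disjoint. Hence $\lceil g/2\rceil\le\tau$, and so $g\le K$. Concatenate chains of length at most $K^{i-1}$, one inside each of these $g$ views.
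\end{proof}

\subsection{Tree-Like Queries and Linear Load}

A query is \emph{tree-like} if the bipartite incidence graph of its variables and atoms is a tree; this is equivalent to the definition in~\cite{BKS16}. For connected $q$, define $\rad_\nu(q)$ as the least $R$ for which there is a set $X$ of at most $\nu$ variables such that every atom is reached from $X$ by a chain of length at most $R$.

\begin{theorem}\label{th:radius}
Let $q$ be connected, with relations of equal size, and put $r_0=1+\lceil\log_K\rad_\nu(q)\rceil$. The least number of rounds that achieves load $O(M/p^{1-\varepsilon})$ is $r_0$ or $r_0-1$. It is exactly $r_0$ if $q$ is tree-like or if $\varepsilon=0$.
\end{theorem}

\begin{proof}
Take an optimal set $X$, and a shortest chain from $X$ to each atom. By Lemma~\ref{lem:chain}(a), these chains are $(r_0-1)$-feasible. They cover $q$ and each meets $X$, so $q$ is $r_0$-feasible. Conversely, if $q$ is $r$-feasible, then Lemma~\ref{lem:chain}(b) gives $\rad_\nu(q)\le K^r$, that is, $r\ge r_0-1$.

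For the last claim, let $\cV$ witness that $q$ is $r$-feasible. It suffices to find at most $\nu$ variables that meet every view of $\cV$. Lemma~\ref{lem:chain}(b), applied inside each view, then gives $\rad_\nu(q)\le K^{r-1}$.

If $\varepsilon=0$, there is a fractional vertex cover of total weight~$1$. Every view contains its entire support, so one variable suffices.

If $q$ is tree-like, each view together with its variables is a subtree of the incidence tree. Root that tree. Repeatedly pick a remaining subtree whose top node is deepest, mark this node, and discard all subtrees that contain it. Any remaining subtree that meets the picked one contains the marked node. So the picked subtrees are pairwise disjoint, and there are at most $\lfloor\tau^*(\cV)\rfloor\le\nu$ of them. Every view contains a marked node. Replacing each marked atom by one of its variables gives the required set.
\end{proof}

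\subsection{Cycles}

\begin{theorem}\label{th:cycle}
For equal sizes, $C_\ell$ can be computed in $r$ rounds with load $O(M/p^{1-\varepsilon})$ if and only if
\[
\ell\le\Big\lfloor\frac2{1-\varepsilon}\Big\rfloor\Big(2\Big\lfloor\frac1{1-\varepsilon}\Big\rfloor\Big)^{r-1}.
\]
\end{theorem}

\begin{proof}
Suppose $\ell\le\lfloor2\tau\rfloor K^{r-1}$. Cut the cycle into $g=\min(\ell,\lfloor2\tau\rfloor)\ge2$ nonempty arcs of at most $K^{r-1}$ atoms. They are $(r-1)$-feasible by Lemma~\ref{lem:chain}(a). Weight $1/2$ on each cut variable is a fractional vertex cover of total weight $g/2\le\tau$.

For the converse, we may take $r$ to be the least number for which $C_\ell$ is $r$-feasible. A witnessing cover then consists of proper arcs. By Lemma~\ref{lem:chain}(b), each has at most $K^{r-1}$ atoms. Pass to an inclusion-minimal subcover, with $g$ arcs. No variable $x$ lies in three of them: among the arcs through $x$, one reaching farthest clockwise and one reaching farthest counterclockwise together contain all the others. Weight $1/2$ on each of the $g$ arcs is therefore a packing. Thus $g\le\lfloor2\tau\rfloor$, while $\ell\le gK^{r-1}$.
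\end{proof}

\begin{example}
The theorem gives $\tau_1(C_5)=5/2$, $\tau_2(C_5)=3/2$ and $\tau_3(C_5)=1$. So $C_5$ needs exactly three rounds at load $O(M/p)$, and its optimal two-round load is $\Theta(M/p^{2/3})$.
\end{example}

\section{Limits of the Lower Bound}\label{sec:limits}

\subsection{Long Advice}

Enough advice does reduce the load. For connected queries with equal sizes, Theorem~\ref{th:lower} gives the correct rate.

\begin{proposition}
Let $q$ be connected, let all cardinalities equal $m$, and suppose $\theta=\tau_r(q)>1$. Let $G$ lie between a sufficiently large constant and $p^{1-1/\theta}$. Consider $r$-round view-local algorithms that succeed with probability at least $1/2$ on every matching database. Load $M/(Gp^{1/\theta})$ requires $\Omega(m\log G)$ bits of advice, and $O(m\log G)$ bits suffice for load $O(M/(Gp^{1/\theta}))$.
\end{proposition}

\begin{proof}
With $b$ bits of advice, Theorem~\ref{th:lower} gives $1/2\le2^b(Cr/G)^{cm}$. This proves the first claim.

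For the second, let $g=\lceil G^{\theta/(\theta-1)}\rceil\le p$. There are at most $m$ answers, and no two share a base tuple. Split them into $g$ groups of at most $\lceil m/g\rceil$ answers. The advice goes through each relation in sorted order and names the group of each tuple, or says that it has none. This takes $\ell m\lceil\log(g+1)\rceil$ bits.

Run the algorithm of Section~\ref{sec:main} on each group, using $\lfloor p/g\rfloor$ servers per group. Given the advice, this is view-local. The analysis needs only upper bounds on the cardinalities, and the role of $\Lambda^*$ is played by
\[
\frac{\lceil m/g\rceil}{\lfloor p/g\rfloor^{1/\theta}}\le\frac{4m}{g^{1-1/\theta}p^{1/\theta}}\le\frac{4m}{Gp^{1/\theta}}.
\]
The left side is at least $m/p\ge\log p$, so the same union bound covers all $p$ servers.
\end{proof}

\subsection{Unrestricted Routing}

The address of a server has only $\log p$ bits, whereas a value has $\log n$. When $p$ is very small, an unrestricted algorithm can afford to broadcast an address for every tuple.

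\begin{proposition}\label{prop:triple}
Suppose that all relations are permutations of $[n]$ and that $\ell\le2\cdot3^{r-1}$. In the unrestricted MPC model with input servers, $P_\ell$ can be computed deterministically in $r$ rounds with load $O(M/p+n\log p)$.
\end{proposition}

\begin{proof}
Fix $h:[n]\to[p]$ with all preimages of size at most $\lceil n/p\rceil$. An answer $t=(t_0,\dots,t_\ell)$ is determined by any one of its entries; in this proof, subscripts denote positions in $\{0,\dots,\ell\}$. We maintain two invariants after round $i$, where $\rho=3^{i-1}$.
\begin{enumerate}
\item[(A)] For each answer $t$ and position $a$, server $h(t_a)$ knows the segment $(t_b)_{|b-a|\le\rho}$.
\item[(B)] For $|a-b|\le\rho$, every server knows the entire table $t_b\mapsto h(t_a)$.
\end{enumerate}
In round~1, the input server of $S_j$ sends each pair $(t_{j-1},t_j)$ to $h(t_{j-1})$ and $h(t_j)$. It also broadcasts its two tables, each of $n\lceil\log p\rceil$ bits.

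Assume the invariants hold for $\rho$. By looking up entries of its segment in the tables, server $h(t_a)$ learns $h(t_c)$ for all $|c-a|\le2\rho$. It sends its segment to all these servers. Server $h(t_c)$ joins the overlapping segments that it receives. This gives (A) for $3\rho$.

In the same round, for each pair $b,c$ with $|b-c|\le3\rho$, fix a position $a$ with $|a-b|\le\rho$ and $|a-c|\le2\rho$. Each server $s$ broadcasts the values $h(t_c)$ for the answers with $h(t_a)=s$, in increasing order of $t_b$. The keys $t_b$ need not be sent, since by (B) everyone knows which keys belong to $s$. This gives (B) for $3\rho$, at a cost of $n\lceil\log p\rceil$ bits per table.

In each round a server receives $O(n/p)$ segments and $O(1)$ tables. After round $r$, the segment centered at $\lfloor\ell/2\rfloor$ is the whole answer.
\end{proof}

If $p\log p\le\log n$, this load is $O(M/p)$. On the other hand, for $\ell>2^r$, Lemma~\ref{lem:chain}(b) shows that $P_\ell$ is not $r$-feasible for any $\tau<2$. View-local algorithms therefore need load $\Omega(M/\sqrt p)$. The two models differ already for $P_5$ in two rounds.

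\section{Related Work}\label{sec:related}

\paragraph{Skew-free data}
The closest work is~\cite{BKS16}, which builds on~\cite{BKS13,BKS14}. We take from it the MPC model, its tuple-based restriction, the cost~\eqref{eq:one}, and plans of HyperCube operators. The HyperCube join is due to Afrati and Ullman~\cite{AU10}. The idea of bounding a server's output by a product inequality indexed by an edge packing also comes from~\cite{BKS13,BKS16}, which apply Friedgut's form of the inequality~\cite{Friedgut} to the values in a single answer. We apply it to whole permutations of the domain, which lets it handle overlapping views and later rounds. Multi-round algorithms based on hypertree decompositions appear in~\cite{GYM}, and~\cite{KSS18} surveys the area.

\paragraph{Worst-case data}
For arbitrary skew, the optimal one-round load is governed by the edge quasi-packing number~\cite{KBS16}. With an unspecified constant number of rounds, nearly optimal algorithms are known for binary relations~\cite{KST} and for acyclic queries~\cite{Hu21}. Recent advances include~\cite{AHK26,FFK26}. The multi-round lower bounds in this line count the answers that can be assembled from a bounded number of tuples, however those tuples are routed. For a connected query on a matching database, such a count yields no more than $\Omega(M/p)$. It also does not distinguish one constant number of rounds from another.

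\paragraph{Techniques from complexity theory}
Removing advice by means of an exponentially small success probability is a standard use of strong direct product theorems; see, for example,~\cite{KSW}. The greedy step in Lemma~\ref{lem:trim} is in the spirit of presampling~\cite{Unruh}. Sending a few bits about every pointer in advance, as Proposition~\ref{prop:triple} does, is a known device in pointer-jumping protocols~\cite{DJS}. Roughgarden, Vassilvitskii and Wang~\cite{RVW} show that sufficiently strong round lower bounds for unrestricted algorithms would imply new circuit lower bounds.

\section{Conclusion}

For view-local algorithms on matching databases, plans of HyperCube joins are optimal up to a constant factor, for every fixed query and number of rounds and for all sizes satisfying~\eqref{eq:assume}. Compression, randomization and $\mu$ bits of global statistics do not change this.

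Two questions remain. Proposition~\ref{prop:triple} saves at most a factor of $O(\log n)$ in the load, and we do not know whether unrestricted algorithms can save a factor polynomial in $n$. We also do not know the optimal load for each fixed number of rounds when the data is skewed.

\end{document}
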